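# Limits of Linear Finite Element Spaces on Arbitrary Plane Triangulations

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $\Omega$ be a plane polygon and $X=H^1(\Omega)$. For a triangulation $\mathcal T$ of $\Omega$, let $V(\mathcal T)$ be the Courant space of continuous piecewise affine functions. Given a strongly monotone Lipschitz map $T$ of $X$ to $X^*$ and a sequence $(\mathcal T_n)$, the Ritz–Galerkin method replaces the equation $Tu=0$ by

$$u_n\in V(\mathcal T_n):\quad \langle Tu_n,v\rangle=0\qquad\text{for all } v\in V(\mathcal T_n). \tag{$1_n$}$$

Mosco (*16*) proved that if the spaces $V(\mathcal T_n)$ converge in his sense to a subspace $V$, then $u_n$ converges to the solution of the same problem in $V$. Under the usual angle conditions, $V=X$ when the mesh size tends to zero. Without them the method can fail. We ask what the limit can then be, and for which solutions $u$ the method still converges. No assumption is made on the shape of the triangles.

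Both answers involve the equations

$$a(x):D^2u=\sum_{i,j=1}^2a_{ij}(x)\,\partial_i\partial_ju=0,\qquad a(x)\geqslant0. \tag{2}$$

Their coefficients are produced by the meshes and are unrelated to $T$.

In Section 1 we approximate Courant spaces by solution spaces of (2), and we construct meshes that produce any given smooth $a$.

In Section 2 we state the main results. By Theorem A, the limits of Courant spaces are exactly the limits of solution spaces of (2) with smooth coefficients. Likewise, the $\Gamma$-limits of the Ritz energies are exactly those of the energies $\|u\|_X^2+\int(a:D^2u)^2$. For instance, there are meshes of vanishing size whose Courant spaces converge to the space of harmonic functions.

Theorem B concerns an arbitrary sequence of meshes. Approximability of $u$ is a local property. For smooth $u$ it is equivalent to pointwise linear conditions on $D^2u$, and at each point where there is any condition, one of them has the form (2) with $a(x)\neq0$.

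In Section 3 we give applications. In particular, Theorem C determines, for convex $\Omega$, all systems with constant coefficients whose solutions are precisely the approximable functions for some sequence of meshes. Laplace's equation is such a system. The wave, heat, Helmholtz and biharmonic equations are not.

Theorems A and B are proved in Section 4. All results concern two dimensions, elements of degree one, and the space $H^1(\Omega)$ without boundary constraints.

## 0. Preliminary Remarks

### 1. *Notation*

$\Omega$ is a bounded connected polygonal Lipschitz domain. The norm of $X$ is given by $\|u\|^2=\int_\Omega(|\nabla u|^2+u^2)$, and $d(u,V)$ is the corresponding distance. We write $|\cdot|_p$ for $L^p$ norms. The elements of $C^\infty(\overline\Omega)$ are restrictions of smooth functions on $\mathbb R^2$. Triangulations are finite and edge-to-edge, and $h(\mathcal T)$ is the largest diameter of a triangle.

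$\mathbb S$ is the space of real symmetric $2\times2$ matrices. We put $b:c=\sum b_{ij}c_{ij}$ and $b(\xi,\eta)=b\xi\cdot\eta$, and $\hat b$ is the cofactor matrix of $b$. Also, $\xi^\perp=(-\xi_2,\xi_1)$ and $\operatorname{curl}\eta=\partial_1\eta_2-\partial_2\eta_1$. We shall often use the following fact:

$$\text{if } a,b\in\mathbb S,\quad a>0,\quad a:b=0,\quad\text{then } \det b<0 \text{ or } b=0. \tag{0.1}$$

### 2. *Convergence of Subspaces*

Let $V_n$ be closed subspaces of $X$. Their strong lower limit is

$$\text{s-}\underline{\mathrm{Lim}}\,V_n=\{u\in X: d(u,V_n)\to0\}.$$

As in (*16*), $V=\operatorname{Lim}V_n$ means that $V$ is this lower limit and contains all weak cluster points of sequences $v_n\in V_n$. This is equivalent to strong convergence of the orthogonal projections.

We call $\text{s-}\underline{\mathrm{Lim}}\,V(\mathcal T_n)$ the *convergence set* of $(\mathcal T_n)$. By Céa's lemma, the solutions of $(1_n)$ converge strongly to the solution $u$ of $Tu=0$ if and only if $u$ belongs to this set.

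### 3. *Convergence of Energies*

Consider weakly lower semicontinuous functionals $F$ on $X$ with $\|u\|^2\leqslant F(u)\leqslant+\infty$. We write $F=\Gamma\text{-}\lim F_n$ if $F(u)\leqslant\liminf F_n(u_n)$ whenever $u_n\rightharpoonup u$, and if each $u$ is the weak limit of some $u_n$ with $F_n(u_n)\to F(u)$. Since $X$ is compactly embedded in $L^2(\Omega)$, this convergence is that of a compact metric space; see Chapter 10 of (*5*). Diagonal sequences may therefore be taken.

For a closed subspace $V$, put $F_V(u)=\|u\|^2$ on $V$ and $F_V=+\infty$ elsewhere. Weak convergence together with convergence of norms is strong convergence. Hence:

(i) $F_V=\Gamma\text{-}\lim F_{V_n}$ if and only if $V=\operatorname{Lim}V_n$;

(ii) if $F=\Gamma\text{-}\lim F_{V_n}$, then $\text{s-}\underline{\mathrm{Lim}}\,V_n=\{u:F(u)=\|u\|^2\}$.

The minimizer of $F_{V(\mathcal T_n)}-2\langle f,\cdot\rangle$ is the Ritz approximation for the Neumann problem $-\Delta u+u=f$. If these energies have $\Gamma$-limit $F$, it converges weakly to the minimizer of $F-2\langle f,\cdot\rangle$.

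Let $\mathcal A$ be the set of all $a\in C^\infty(\overline\Omega;\mathbb S)$ with $a(x)\geqslant0$ everywhere. For $a\in\mathcal A$, put

$$Z(a)=\{u\in X:a:D^2u=0\},\qquad F_a(u)=\|u\|^2+\int_\Omega(a:D^2u)^2 .$$

Derivatives are taken in the sense of distributions, and $F_a(u)=+\infty$ if $a:D^2u\notin L^2(\Omega)$.

### 4. *References for Degenerate Meshes*

The maximum angle condition of Babuška and Aziz (*3*) is sufficient for convergence, and so is the circumradius condition of Kobayashi and Tsuchiya (*14*). Neither is necessary (*11*). Oswald (*17*) proved failure of convergence for a family of meshes from (*3*). Kučera (*15*) gave necessary conditions in terms of bands of flat triangles, as well as more general sufficient conditions. In the limit, such a band forces the discrete functions to be affine along a segment; see also (*18*). I know of no earlier description of the possible limits for general plane meshes.

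Theorem A is a closure theorem, in the spirit of those of Dal Maso and Mosco (*7*) for perforated domains and of Camar-Eddine and Seppecher (*4*) for elastic composites.

Several tools are borrowed. The mesh of Lemma 1.2 is a curvilinear, almost closed form of the rotating squares of (*10*). Mean value relations at T-junctions appear in (*13*), and mechanisms with second-gradient limit energies in (*2*). The use of (0.1) for plane elliptic equations goes back to Bernstein, and Lemma 4.4 uses the argument of Radó; compare Chapter 12 of (*9*). For gradients, (4.1) is the very weak form of the Hessian determinant (*12*). The pointwise description of a submodule of $H^1$ in the proof of Theorem B(b) is of the type studied in (*6*).

## 1. Convergence of Kernels and of Courant Spaces

### 1. *Kernels Converging to a Courant Space*

**Lemma 1.1.** *For every $\mathcal T$ there are $a_n\in\mathcal A$ with $V(\mathcal T)=\operatorname{Lim}Z(a_n)$.*

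*Proof.* Let $\sigma\in\mathcal T$ have barycenter $c$. For a side $e$ with midpoint $p$ and unit tangent $\tau$, take the open triangle with base $e$ and apex $p+(c-p)/(n+1)$. Assign to it the matrix $\tau\otimes\tau$. These three triangles are disjoint. To the interior of the remaining part of $\sigma$ assign the identity $I$.

For each open set $U$ so obtained, multiply its matrix by a smooth function that is positive in $U$ and zero elsewhere. Let $a_n$ be the sum of these fields.

If $v\in V(\mathcal T)$, then $D^2v$ is a measure carried by the edges, where $a_n=0$. Thus $V(\mathcal T)\subset Z(a_n)$.

An element of $Z(a_n)$ satisfies $\partial_\tau^2v=0$ in the thin triangle over $e$, so its trace on $e$ is affine. A weak cluster point $v$ of a sequence $v_n\in Z(a_n)$ therefore has affine traces on all edges, and is harmonic inside every $\sigma$. Its trace on $\partial\sigma$ belongs to $H^{1/2}(\partial\sigma)$, so it has no jumps at the vertices. By uniqueness for the Dirichlet problem, $v$ is affine on $\sigma$. Hence $v\in V(\mathcal T)$. ∎

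### 2. *Meshes Producing a Given Operator*

**Lemma 1.2.** *For every $a\in\mathcal A$ there are triangulations with $h(\mathcal T_n)\to0$ and $F_a=\Gamma\text{-}\lim F_{V(\mathcal T_n)}$.*

*Proof.* First, $C^\infty(\overline\Omega)$ is dense in the domain of $F_a$ for the norm $F_a^{1/2}$. Indeed, this domain is stable under multiplication by smooth functions. After a partition of unity we mollify with a kernel supported in an interior cone. The commutator with $a:D^2$ tends to zero in $L^2$ by Friedrichs' lemma (*8*), since it is the commutator with a first order operator applied to $\nabla u\in L^2$.

It follows that $F_a=\Gamma\text{-}\lim F_{a+\varepsilon I}$ as $\varepsilon\to0$. The lower bound comes from convergence in distributions, and the upper bound need only be checked for smooth $u$. We may thus assume $a>0$.

Extend $a$ to a smooth positive definite field on $\mathbb R^2$, equal to $I$ near infinity. By the existence of isothermal coordinates (*1*), there are a smooth diffeomorphism $\Phi$ of $\mathbb R^2$ and a smooth $\gamma>0$ with

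$$a\circ\Phi=\gamma\,(\Phi_1\otimes\Phi_1+\Phi_2\otimes\Phi_2),\qquad \Phi_i=\partial_i\Phi .$$

Write $\partial_i^2\Phi=\Gamma_i^1\Phi_1+\Gamma_i^2\Phi_2$ and $\tilde u=u\circ\Phi$. Put

$$\Lambda_iu=\partial_i^2\tilde u-\Gamma_i^1\partial_1\tilde u-\Gamma_i^2\partial_2\tilde u=(D^2u\circ\Phi)(\Phi_i,\Phi_i),\qquad\Lambda=\Lambda_1+\Lambda_2 .$$

With $\rho=8\gamma^2|\det D\Phi|$ and $\tilde\Omega=\Phi^{-1}(\Omega)$, we have

$$\int_\Omega(a:D^2u)^2=\frac18\int_{\tilde\Omega}\rho\,(\Lambda u)^2 . \tag{1.1}$$

*The mesh.* Consider the points $y\in h\mathbb Z^2$ in a fixed bounded neighbourhood of the closure of $\tilde\Omega$. Give them types 1 and 2 as on a chessboard. To a point $y$ of type $i$ attach the line

$$\ell_y:\quad t\mapsto\Phi(y)+t\Phi_i(y).$$

The points $y'=y\pm he_i$ have the other type $j$. By Taylor's formula, $\ell_y$ and $\ell_{y'}$ meet at the respective parameters

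$$t=\pm h+\tfrac12h^2\Gamma_i^i(y)+O(h^3),\qquad t'=-\tfrac12h^2\Gamma_i^j(y)+O(h^3). \tag{1.2}$$

Take the segment of $\ell_y$ between these two intersections. Each edge of the lattice corresponds to one half of exactly one such segment. For small $h$, the segments cut a neighbourhood of $\overline\Omega$ into quadrilaterals, one for each lattice square.

Shorten each segment so that its end near $\Phi(y')$ is at distance $h^3|\Phi_j(y')|/\rho(y')$ from $\ell_{y'}$. Call the result the *bar* $\beta_y$, with ends $p_y^\pm$. The triangle with base $\beta_{y'}$ and apex $p_y^\pm$ will be called a *cap*. Every bar is the base of two caps, one on each side.

The regions between the caps are again quadrilaterals. Their sides are short sides of caps, and their vertices lie within $O(h^2)$ of the images of the corners of a lattice square. Cut each quadrilateral by a diagonal. The resulting triangles have angles bounded away from zero, and we call them *regular*.

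Finally, intersect this mesh with $\Omega$ and triangulate the pieces along $\partial\Omega$. This gives $\mathcal T_h$. On any compact subset of $\Omega$, the mesh is unchanged for small $h$.

Let $v$ be continuous and piecewise affine. Let $d_y^\pm$ be its value at $p_y^\pm$ minus its value at the foot of the perpendicular from $p_y^\pm$ to $\beta_{y'}$. On the corresponding cap, with $\nu$ normal to the base,

$$\int_{\rm cap}(\partial_\nu v)^2=(1+O(h))\,\rho(y)\,h^{-2}(d_y^\pm)^2. \tag{1.3}$$

The total area of the caps is $O(h^2)$.

*Upper bound.* It suffices to consider smooth $u$. For $y$ of type $i$, prescribe

$$v_h(p_y^\pm)=u(p_y^\pm)-\tfrac14h^2\Lambda_iu(y).$$

At the foot of the perpendicular on a bar of type $j$, the affine interpolant of $u$ exceeds $u$ by $\frac12h^2\Lambda_ju+O(h^3)$. Hence

$$d_y^\pm=h^2\left(-\tfrac14\Lambda_iu-\tfrac12\Lambda_ju+\tfrac14\Lambda_ju\right)+O(h^3)=-\tfrac14h^2\Lambda u(y)+O(h^3).$$

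On regular triangles, $\nabla v_h=\nabla u+O(h)$. The derivatives along the bars are bounded, and $v_h\to u$ uniformly. There are two caps for each lattice point, so (1.1) and (1.3) give $\|v_h\|^2\to F_a(u)$. In particular, $v_h\rightharpoonup u$.

*Lower bound.* Let $v_h\in V(\mathcal T_h)$ and $v_h\rightharpoonup u$. Write $v_h=\xi_y+ts_y$ on $\beta_y$. Regard lattice functions as constant on squares of side $h$, and work on compact subsets of $\tilde\Omega$.

The number $\xi_y$ is a convex combination of the values $v_h(p_y^\pm)$, and each $p_y^\pm$ is a vertex of a regular triangle. Poincaré's inequality therefore gives $|\xi-\tilde v_h|_2\leqslant Ch$. Thus $\xi\to\tilde u$ in $L^2_{\rm loc}$. The ends of a bar are joined by two sides of regular triangles, so $s$ is bounded in $L^2_{\rm loc}$. By (1.3), so are $h^{-2}d^\pm$.

From (1.2), with $y'=y\pm he_i$,

$$d_y^\pm=\xi_y-\xi_{y'}\pm hs_y+\tfrac12h^2(\Gamma_i^is_y+\Gamma_i^js_{y'})+O(h^3)(|s_y|+|s_{y'}|). \tag{1.4}$$

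Let $\varphi\in C_0^\infty(\tilde\Omega)$. Subtracting the two relations (1.4) and summing by parts, we obtain

$$h^2\sum_{y\text{ of type }i}\varphi(y)s_y\to\frac12\int\varphi\,\partial_i\tilde u .$$

Now add the two relations, multiply by $\varphi(y)$, and sum over both types. The coefficient of $\xi_{y'}$, for $y'$ of type $j$, is

$$2\varphi(y')-\varphi(y'+he_i)-\varphi(y'-he_i)=-h^2\partial_i^2\varphi(y')+O(h^4).$$

Therefore

$$\sum_y\varphi(y)(d_y^++d_y^-)\to-\frac12\int\tilde u\,\Delta\varphi+\frac12\sum_{i,k}\int\varphi\,\Gamma_i^k\partial_k\tilde u=-\frac12\langle\Lambda u,\varphi\rangle .$$

So $h^{-2}(d^++d^-)\rightharpoonup-\frac12\Lambda u$ in $L^2_{\rm loc}$. Use (1.3) and the inequality $(d^+)^2+(d^-)^2\geqslant\frac12(d^++d^-)^2$, and exhaust $\tilde\Omega$ by compact sets. The lower limit of the Dirichlet integral over the caps is then at least (1.1).

The area of the caps tends to zero, so the remaining part of $\|v_h\|^2$ has lower limit at least $\|u\|^2$. Hence $\liminf\|v_h\|^2\geqslant F_a(u)$. ∎

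**Example.** For $a=I$ we may take $\Phi$ to be the identity. The mesh consists of half-squares and of caps with base about $2h$ and height $h^3/8$. The Ritz approximations of $-\Delta u+u=f$ converge weakly to a solution of $\Delta^2u-\Delta u+u=f$.

## 2. Limits and Convergence Sets

### 1. *The Possible Limits*

**Theorem A.**

(a) *A functional $F$ is of the form $\Gamma\text{-}\lim F_{V(\mathcal T_n)}$ for some sequence of triangulations if and only if it is of the form $\Gamma\text{-}\lim F_{a_n}$ for some sequence in $\mathcal A$.*

(b) *A subspace of $X$ is of the form $\operatorname{Lim}V(\mathcal T_n)$ if and only if it is of the form $\operatorname{Lim}Z(a_n)$, with $a_n\in\mathcal A$.*

(c) *A subspace of $X$ is a convergence set if and only if it is of the form $\text{s-}\underline{\mathrm{Lim}}\,Z(a_n)$, with $a_n\in\mathcal A$.*

*In each case the triangulations can be chosen with $h(\mathcal T_n)\to0$.*

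### 2. *The Solutions for Which the Method Converges*

The coefficients $a_n$ in Theorem A may oscillate and degenerate without restriction. Nevertheless, locality survives in the limit. For smooth functions, so do the order and the type of the equation.

**Theorem B.** *Let $S$ be the convergence set of an arbitrary sequence of triangulations of $\Omega$. For $x\in\overline\Omega$, put*

$$N(x)=\{b\in\mathbb S:\ b:D^2f(x)=0\ \text{ for all } f\in S\cap C^\infty(\overline\Omega)\}.$$

(a) *Let $u\in X$. If every point of $\overline\Omega$ has a neighbourhood in which $u$ agrees with some element of $S$, then $u\in S$.*

(b) *A function $u\in C^\infty(\overline\Omega)$ belongs to $S$ if and only if*

$$b:D^2u(x)=0\qquad\text{for all } x\in\overline\Omega,\ b\in N(x).$$

(c) *For every $x\in\overline\Omega$, either $N(x)=\{0\}$, or $N(x)$ contains a nonzero positive semidefinite matrix.*

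**Remark 2.1.** The convergence set of an interlacing of finitely many sequences is the intersection of their convergence sets. Hence every space $Z(a_1)\cap\dots\cap Z(a_k)$, with $a_j\in\mathcal A$, is a convergence set.

**Remark 2.2.** If $S\neq X$, then $N(x)\neq\{0\}$ for some $x$. At every such point, all smooth $u\in S$ satisfy $\det D^2u(x)\leqslant0$.

**Remark 2.3.** Theorem A identifies two closures; it does not give a formula for each of their elements. For example, I do not know whether $\|u\|^2+\int|D^2u|^2$ is a limit of Ritz energies. Parts (b) and (c) of Theorem B describe only the smooth elements of $S$.

## 3. Applications

### 1. *Variational Inequalities*

Let $T:X\to X^*$ be bounded and hemicontinuous, with $\langle Tu-Tv,u-v\rangle\geqslant c\|u-v\|^2$ for some $c>0$. The Corollary of Theorem A in (*16*) asserts the following. If nonempty closed convex sets converge in Mosco's sense to a nonempty limit, then the solutions of the variational inequalities for $T$ on these sets converge strongly to the solution on the limit.

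**Proposition 3.1.** *For every $a\in\mathcal A$ there are triangulations, with $h(\mathcal T_n)\to0$, having the following property. Let $T$ be as above, and let $K\subset X$ be a closed convex set whose interior meets $Z(a)$. Then the solutions of*

$$u_n\in K\cap V(\mathcal T_n):\quad\langle Tu_n,v-u_n\rangle\geqslant0\qquad\text{for all } v\in K\cap V(\mathcal T_n)$$

*exist for large $n$, and converge strongly to the solution of the same inequality on $K\cap Z(a)$.*

*Proof.* Choose the meshes with $\operatorname{Lim}V(\mathcal T_n)=Z(a)$. Every point of $Z(a)\cap\operatorname{int}K$ is a strong limit of points of $K\cap V(\mathcal T_n)$. By convexity, such points are dense in $K\cap Z(a)$. Since $K$ is weakly closed, $K\cap V(\mathcal T_n)$ converges to $K\cap Z(a)$. Now apply the result just quoted. ∎

### 2. *Order of Convergence*

The following quantitative form of locality is proved in Section 4.

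**Proposition 3.2.** *Let $u,f_1,\dots,f_k\in X$ and $\theta_1,\dots,\theta_k\in C_0^\infty(\mathbb R^2)$ satisfy $D^2u=\sum\theta_jD^2f_j$ in $\Omega$. Then, for every triangulation,*

$$d(u,V(\mathcal T))\leqslant C\sum_j\|\theta_j\|_{C^2}\,d(f_j,V(\mathcal T)),$$

*where $C$ depends only on $\Omega$.*

For instance, suppose that $x_1^2-x_2^2$ and $x_1x_2$ are approximated with error $O(h^\alpha)$. Then so is every harmonic function in $C^\infty(\overline\Omega)$. By Theorem A, there are meshes on which all harmonic functions in $X$ are approximable and no other function is.

### 3. *Systems with Constant Coefficients*

For an ideal $\mathcal I$ of $\mathbb R[\xi_1,\xi_2]$, let $Z(\mathcal I)$ be the set of $u\in X$ with $P(\partial)u=0$ for all $P\in\mathcal I$. We identify $\mathbb S$ with the space of quadratic forms.

**Theorem C.** *Let $\Omega$ be convex.*

(a) *For $\mathcal I\neq\{0\}$, the space $Z(\mathcal I)$ is a convergence set if and only if $\mathcal I$ is generated by quadratic forms and contains a nonzero semidefinite quadratic form.*

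(b) *For a real polynomial $P\neq0$, the following are equivalent:*

1. *the kernel of $P(\partial)$ in $X$ is a convergence set;*
2. *this kernel is of the form $\operatorname{Lim}V(\mathcal T_n)$;*
3. *$\|u\|^2+\int_\Omega|P(\partial)u|^2$ is of the form $\Gamma\text{-}\lim F_{V(\mathcal T_n)}$;*
4. *$P$ is a semidefinite quadratic form.*

*Proof.* We use a standard fact: if $Q(\partial)$ annihilates all exponential-polynomial solutions of an ideal, then $Q$ belongs to that ideal. Indeed, after complexification, the solutions $p(x)e^{\zeta\cdot x}$ with $\deg p<k$ form the dual of $\mathbb C[\xi]/(\mathcal I+\mathfrak m_\zeta^k)$, where $\mathfrak m_\zeta$ is the maximal ideal of $\zeta$. The fact then follows from Krull's intersection theorem.

Suppose that $S=Z(\mathcal I)$ is a convergence set. Let $N$ be the space of quadratic forms in $\mathcal I$. Clearly $N\subset N(x)$. If $Q\in N(x)$, then $Q(\partial)$ annihilates every exponential-polynomial solution at $x$, and hence everywhere, by translation. So $N(x)=N$.

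By Theorem B(b), every smooth solution of the equations in $N$ belongs to $Z(\mathcal I)$. The fact above shows that $N$ generates $\mathcal I$. By Theorem B(c), $N$ contains a nonzero semidefinite form.

Conversely, let $\mathcal I$ be generated by such a space $N$. If $N$ contains a definite form, it has a basis of positive definite forms, and Remark 2.1 applies.

Otherwise, after a rotation, $\xi_1^2\in N$. No element of $N$ contains $\xi_2^2$, since adding a suitable multiple of $\xi_1^2$ would make it definite. If $N=\mathbb R\xi_1^2$, Theorem A applies. There remains the case $N=\operatorname{span}(\xi_1^2,\xi_1\xi_2)$. Here $Z(\mathcal I)$ consists of the functions $cx_1+g(x_2)$ in $X$.

Cut $\Omega$ by horizontal lines, including those through its corners, into strips whose widths tend to zero. Divide each strip into at most two triangles, and let $S'$ be the convergence set. Interpolation of $g$ shows that $S'$ contains the smooth elements of $Z(\mathcal I)$. These are dense in $Z(\mathcal I)$, by dilation and mollification. Hence $Z(\mathcal I)\subset S'$.

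If $u\in S'$, then $\nabla u$ takes at most two values on almost every horizontal chord, since this property passes to strong $L^2$ limits. If also $\partial_1^2u=0$, then $\nabla u$ is affine on these chords, and therefore constant on them. Thus

$$Z(\mathcal I)=S'\cap Z(e_1\otimes e_1),$$

which is a convergence set by interlacing. This proves (a).

In (b), statement 4 implies 2 and 3 by Theorem A. Each of 2 and 3 implies 1; for 3, use (ii) of Section 0. If 1 holds, then by (a) the ideal $(P)$ is generated by quadratic forms. So $P$ divides a nonzero quadratic form and has no terms of degree less than two. Hence $P$ is a quadratic form, and it is semidefinite by (a). ∎

## 4. Proof of Theorems A and B

### 1. *Proof of Theorem A*

As $t\to+\infty$, the functionals $F_{ta}$ increase to $F_{Z(a)}$, and hence $\Gamma$-converge to it. By Lemma 1.1, every $F_{V(\mathcal T)}$ therefore lies in the closure of $\{F_a:a\in\mathcal A\}$. Lemma 1.2 gives the opposite inclusion of closures, with arbitrarily small mesh size. A diagonal argument proves (a).

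In particular, each $Z(a)$ is a limit of Courant spaces with mesh size tending to zero. By Lemma 1.1, each Courant space is a limit of spaces $Z(a)$.

Fix a dense sequence $(x_j)$ in $X$. Given spaces of either kind, with projections $P_n$, choose spaces of the other kind, with projections $Q_n$, so that

$$\|(P_n-Q_n)x_j\|\leqslant1/n\qquad\text{for } j\leqslant n.$$

When we choose Courant spaces, we also require $h\leqslant1/n$. Then $P_n-Q_n\to0$ strongly. The two sequences have the same lower limit, and the same limit if either converges. This proves (b) and (c). ∎

### 2. *Estimates Independent of the Coefficients*

From now on, no constant depends on the field $a$, its derivatives, or its ellipticity. Smoothness and positivity of $a$ are used qualitatively, to obtain classical solutions by Schauder theory (*9*).

Every smooth plane vector field $\eta$ satisfies the identity

$$2\det\nabla\eta=-\operatorname{div}\operatorname{div}(\eta^\perp\otimes\eta^\perp)-2\operatorname{div}(\eta^\perp\operatorname{curl}\eta), \tag{4.1}$$

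as one checks by expanding both sides.

**Lemma 4.1.** *Let $B$ be a disc of radius $R$, with unit tangent $\tau$ on $\partial B$. Let $\eta$ and the $\mathbb S$-valued field $Y$ be smooth on $\overline B$. If $a>0$ and $a:(\nabla\eta-Y)=0$ in $B$, then*

$$\int_B|\eta|^2\leqslant C\left(R\int_{\partial B}(\eta\cdot\tau)^2+R^2\int_B\big(|\operatorname{curl}\eta|^2+|Y|^2\big)+R^4\int_B|\operatorname{div}\hat Y|^2\right),$$

*with an absolute constant $C$.*

*Proof.* By scaling, let $B$ be the unit disc. Apply (0.1) to the symmetric part of $\nabla\eta-Y$. This gives

$$\det\nabla\eta\leqslant\tfrac14(\operatorname{curl}\eta)^2+\hat Y:\nabla\eta-\det Y .$$

Multiply by $\phi=1-|x|^2$ and integrate. By (4.1), the left side becomes

$$\int_B|\eta|^2-\int_{\partial B}(\eta\cdot\tau)^2+\int_B(\operatorname{curl}\eta)\,\eta^\perp\cdot\nabla\phi .$$

On the right, $\int\phi\hat Y:\nabla\eta=-\int\eta\cdot\operatorname{div}(\phi\hat Y)$. Young's inequality concludes the proof. ∎

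Call $M=ma$, with $m\in C_0^\infty(\Omega)$ and $a\in\mathcal A$, a *moment field*. The function $m$ may change sign. For $v\in X$, let $\int M:D^2v$ denote the distributional pairing, and put

$$[M]=\sup\left\{\int M:D^2v\ :\ \|v\|\leqslant1\right\}.$$

For fixed $a$, these functionals form a linear space whose common kernel is $Z(a)$. Hence

$$d(u,Z(a))=\sup\left\{\int M:D^2u\ :\ M=ma,\ [M]\leqslant1\right\}. \tag{4.2}$$

Fix an open disc $B_0$ containing all points at distance at most 4 from $\Omega$.

**Lemma 4.2.** *Let $M$ be a moment field, $\zeta\in C_0^\infty(B_0;\mathbb R^2)$ and $Y\in C^\infty(\overline{B_0};\mathbb S)$. Then, with norms taken on $B_0$,*

$$\left|\int M:(\nabla\zeta+Y)\right|\leqslant C[M]\big(|\zeta|_2+|\operatorname{curl}\zeta|_2+|Y|_2+|\operatorname{div}\hat Y|_2\big). \tag{4.3}$$

*Consequently, for $Y\in H^1(\Omega;\mathbb S)$ and $\theta\in C_0^\infty(\mathbb R^2)$,*

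$$\left|\int M:Y\right|\leqslant C[M]\,\|Y\|_{H^1(\Omega)},\qquad[\theta M]\leqslant C\|\theta\|_{C^2}[M]. \tag{4.4}$$

*The constants depend only on $\Omega$.*

*Proof.* Both sides of (4.3) are continuous when $a$ is replaced by $a+\varepsilon I$ and $\varepsilon\to0$. So we may suppose that $a$ is smooth and positive definite on $\overline{B_0}$. Solve

$$a:D^2v=a:(\nabla\zeta+Y)\quad\text{in } B_0,\qquad v=0\quad\text{on }\partial B_0.$$

The left side of (4.3) equals $|\int M:D^2v|$, which is at most $C[M]\,|\nabla v|_2$. Now apply Lemma 4.1 to $\eta=\nabla v-\zeta$, whose tangential component vanishes on $\partial B_0$.

The first inequality in (4.4) follows by extension and density. For the second, extend $v\in X$ to $H^1_0(B_0)$; by density we may take $v\in C_0^\infty(B_0)$. Since $M$ is symmetric,

$$\theta M:D^2v=M:(\nabla\zeta+Y),\qquad\zeta=\theta\nabla v-v\nabla\theta,\qquad Y=vD^2\theta .$$

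We have $|\operatorname{curl}\zeta|\leqslant2|\nabla\theta||\nabla v|$. The cofactor matrix of a Hessian is divergence free, so $|\operatorname{div}\hat Y|\leqslant|D^2\theta||\nabla v|$. The result follows from (4.3). ∎

### 3. *Proof of Proposition 3.2 and of (a) and (b) of Theorem B*

*Proof of Proposition 3.2.* By Lemma 1.1, it suffices to prove the inequality with $Z(a)$ in place of $V(\mathcal T)$. If $M=ma$ and $v_j\in Z(a)$, then

$$\int M:D^2u=\sum_j\int\theta_jM:D^2(f_j-v_j)\leqslant C[M]\sum_j\|\theta_j\|_{C^2}\|f_j-v_j\| .$$

Now use (4.2). ∎

*Proof of (a).* Choose a finite smooth partition of unity $(\theta_j)$ on $\overline\Omega$ such that $u$ agrees with some $f_j\in S$ near $\operatorname{supp}\theta_j$. Then $D^2u=\sum\theta_jD^2f_j$, and Proposition 3.2 applies. ∎

*Proof of (b).* Only sufficiency needs proof. By Theorem A, $S=\text{s-}\underline{\mathrm{Lim}}\,Z(a_n)$ for some $a_n\in\mathcal A$. Let $\mathcal K$ be the set of $Y\in H^1(\Omega;\mathbb S)$ such that

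$$\sup\left\{\int M:Y\ :\ M=ma_n,\ [M]\leqslant1\right\}\to0\qquad\text{as } n\to\infty .$$

By (4.4), $\mathcal K$ is a closed subspace, stable under multiplication by smooth functions. By (4.2), a smooth $f$ belongs to $S$ exactly when $D^2f\in\mathcal K$. For such $f$, approximation in $H^1$ gives $\theta D^2f\in\mathcal K$ for every Lipschitz $\theta$.

Put

$$E(x)=N(x)^\perp=\{D^2f(x):f\in S\cap C^\infty(\overline\Omega)\}.$$

Call a Lipschitz field $Y$ a *section* if $Y(x)\in E(x)$ for all $x\in\overline\Omega$. It suffices to prove that all sections lie in $\mathcal K$.

The sets $\Sigma_j=\{x:\dim E(x)\leqslant j\}$ are closed, with $\Sigma_3=\overline\Omega$ and $\Sigma_{-1}=\varnothing$. We show by descending induction that the sections vanishing on $\Sigma_j$ lie in $\mathcal K$. This is trivial for $j=3$.

Assume it for $j$, and let the section $Y$ vanish on $\Sigma_{j-1}$. The sections $(1-\varepsilon/|Y|)^+Y$ tend to $Y$ in $H^1$. We may therefore suppose that $\operatorname{supp}Y$ is disjoint from $\Sigma_{j-1}$.

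Near each point of the compact set $\operatorname{supp}Y\cap\Sigma_j$ there are $j$ smooth elements of $S$ with linearly independent Hessians. The orthogonal projection of $Y$ onto their span has Lipschitz coefficients, and equals $Y$ on $\Sigma_j$. Patch these projections with a partition of unity. We obtain a section $Y'\in\mathcal K$ with $Y-Y'=0$ on $\Sigma_j$. By the induction hypothesis, $Y\in\mathcal K$. ∎

### 4. *Two Further Estimates*

Let $\Pi$ be the flat torus obtained from a square containing $\overline{B_0}$ in its interior. Fix a smooth positive definite field $A$ and a smooth function $u$ on $\Pi$. Constants may now depend on $A$ and $u$.

**Lemma 4.3.** *Let $a$ be smooth and positive definite on $\Pi$. Let $0<r\leqslant1$ and $\lambda=r^{-2}$. The solution $v$ on $\Pi$ of*

$$a:(D^2v-G)=0,\qquad G=\lambda vA-D^2u, \tag{4.5}$$

*satisfies $|v|_\infty\leqslant Cr^2$ and $|\nabla v|_4\leqslant Cr$.*

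*Proof.* The coefficient of $v$ in (4.5) is negative, so there is a unique smooth solution. By the maximum principle,

$$\lambda|v|\leqslant\max\frac{|a:D^2u|}{a:A}\leqslant C.$$

Put $\xi=\nabla v$ and $H=D^2v$. Then $|G|\leqslant C$ and

$$\partial_k\hat G=\lambda\xi_k\hat A+O(1). \tag{4.6}$$

By (0.1),

$$J:=-\det(H-G)=-\det H+\hat G:H-\det G\geqslant0 .$$

Both $\int\det H$ and $\int|\xi|^2\det H$ vanish, being integrals over $\Pi$ of pullbacks of exact forms by $\xi$. Integrate $J$, integrate by parts in the term $\hat G:H$, and use (4.6). We get $\int J+\lambda\int\hat A(\xi,\xi)\leqslant C+C\int|\xi|$. Hence

$$\int J+\lambda\int|\xi|^2\leqslant C. \tag{4.7}$$

For a constant $b\in\mathbb S$, one has the identity

$$3|\xi|^2\,b:H=(\operatorname{tr}b)\,H(\xi^\perp,\xi^\perp)+\operatorname{div}\big(2|\xi|^2b\xi-b(\xi,\xi)\,\xi\big).$$

It is checked at a point by rotating $\xi$ onto the first axis. Apply it with $b=\hat G$. By (4.6), the terms in which the divergence falls on $\hat G$ add up to $\lambda|\xi|^2\hat A(\xi,\xi)+O(|\xi|^3)$. The inequality $\int|\xi|^2J\geqslant0$ thus yields

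$$\lambda\int|\xi|^2\hat A(\xi,\xi)\leqslant\int(\operatorname{tr}G)\,H(\xi^\perp,\xi^\perp)+C\int(|\xi|^2+|\xi|^3). \tag{4.8}$$

To estimate the first term on the right, put

$$\psi=\tfrac12\lambda v^2\operatorname{tr}A-v\Delta u .$$

Then $|\psi|\leqslant C/\lambda$ and $|\nabla(\psi\hat G)|\leqslant C(|\xi|+1/\lambda)$. Since $\nabla v\cdot\xi^\perp=0$,

$$D^2\psi(\xi^\perp,\xi^\perp)=(\operatorname{tr}G)\,H(\xi^\perp,\xi^\perp)+O(|\xi|^2/\lambda).$$

By (4.1),

$$\int D^2\psi(\xi^\perp,\xi^\perp)=-2\int\psi\det H=2\int\big(\psi J+\xi\cdot\operatorname{div}(\psi\hat G)+\psi\det G\big).$$

By (4.7), this is $O(1/\lambda)$. So (4.8) and the Cauchy–Schwarz inequality give

$$\lambda\int|\xi|^4\leqslant\frac C\lambda+C\lambda^{-1/2}\left(\int|\xi|^4\right)^{1/2}.$$

Therefore $\int|\xi|^4\leqslant C\lambda^{-2}$. ∎

**Lemma 4.4.** *Let $a>0$ and $g$ be smooth on the closed unit disc, with $a:D^2g=0$. If $|\partial_\tau g|\leqslant1$ on the boundary, then $|\nabla g|\leqslant40$ for $|x|<2/3$.*

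*Proof.* By the maximum principle, the oscillation of $g$ is at most $\pi$. Suppose that $|z|<2/3$ and, after a rotation, that $\nabla g(z)=pe_1$ with $p>40$. Put

$$f(x)=g(x)-g(z)-p(x_1-z_1).$$

On the unit circle, $f>0$ where $x_1\leqslant-3/4$ and $f<0$ where $x_1\geqslant3/4$. On the two remaining arcs, $f$ is strictly monotone. Thus $\{f>0\}$ meets the circle in a single arc. Every component of $\{f>0\}$ meets the circle, by the maximum principle. So this set is connected.

If $D^2g(z)\neq0$, then $z$ is a nondegenerate saddle point of $f$, by (0.1). There are two short segments crossing at $z$ such that, away from $z$, $f>0$ on the first and $f<0$ on the second. Complete a piece of the first to a Jordan curve in $\{f>0\}\cup\{z\}$. This curve encloses points of the second, contrary to the maximum principle.

Hence $D^2g=0$ on the open set $\{|x|<2/3,\ |\nabla g|>40\}$. The gradient is constant on each component of this set, so each component is also relatively closed in $\{|x|<2/3\}$. If the set were nonempty, $g$ would be affine in that disc with slope greater than 40. This contradicts the bound on its oscillation. ∎

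### 5. *Proof of (c) of Theorem B*

**Proposition 4.1.** *Let $M$ be a moment field and $w\in H^1(\Pi)$, with $M:(A+D^2w)=0$. Then, for $0<r\leqslant1$,*

$$\left|\int M:D^2u\right|\leqslant\big(Cr+C_r\|w\|_{H^1(\Pi)}\big)[M]. \tag{4.9}$$

*Here $C$ and $C_r$ are independent of $M$ and $w$, and $C$ is independent of $r$.*

*Proof.* We take $a$ smooth and positive definite on $\Pi$, and $w$ smooth, without assuming the relation between $M$ and $w$. We prove (4.9) with the additional term

$$C_r\|M:(A+D^2w)\|_{H^{-1}(\Pi)}$$

on the right. The proposition then follows on replacing $a$ by an extension of $a+\varepsilon I$ and mollifying $w$, since this term tends to zero.

Let $v$ solve (4.5). Put $\theta=\lambda v$ and $s=r^3$. By Lemma 4.3,

$$|\theta|_\infty\leqslant C,\qquad|\nabla\theta|_4\leqslant C/r,\qquad a:(D^2\theta-\lambda G)=0 .$$

We first approximate $\theta$ locally by solutions of (2) with bounded gradient.

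Choose points $x_i\in\overline\Omega$ such that the discs $B_i^*=B(x_i,4s)$ have bounded overlap, and functions $\chi_i\in C_0^\infty(B(x_i,s))$ with

$$0\leqslant\chi_i\leqslant1,\qquad|\nabla\chi_i|\leqslant C/s,\qquad\sum_i\chi_i=1\ \text{ on }\overline\Omega.$$

For each $i$, choose a concentric disc $B_i$, of radius between $3s$ and $4s$, such that

$$s\int_{\partial B_i}|\nabla\theta|^4\leqslant\int_{B_i^*}|\nabla\theta|^4 .$$

On $\partial B_i$, let $k_i$ be the function $s^{-1}\tanh(s\,\partial_\tau\theta)$ minus its mean. Since $|t-\tanh t|\leqslant t^2$ and $\partial_\tau\theta$ has mean zero,

$$|k_i|\leqslant2/s,\qquad\int_{\partial B_i}|\partial_\tau\theta-k_i|^2\leqslant s^2\int_{\partial B_i}|\nabla\theta|^4 .$$

Let $g_i$ solve $a:D^2g_i=0$ in $B_i$, with $\partial_\tau g_i=k_i$ on the boundary. Fix the additive constant by $\int_{B_i}(\theta-g_i)=0$. The maximum principle and Lemma 4.4 give

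$$|g_i|\leqslant C,\qquad|\nabla g_i|\leqslant C/s\qquad\text{in } B(x_i,2s). \tag{4.10}$$

Apply Lemma 4.1 with $\eta=\nabla(\theta-g_i)$ and $Y=\lambda G$. We find

$$\int_{B_i}|\nabla(\theta-g_i)|^2\leqslant C\int_{B_i^*}\big(s^2|\nabla\theta|^4+\lambda^2s^2+\lambda^2s^4|\nabla\theta|^2\big).$$

The sum of the right sides is at most $Cr^2$. By Poincaré's inequality on the discs $B_i$, the function $\tilde\theta=\sum\chi_ig_i$ satisfies

$$\|\theta-\tilde\theta\|\leqslant Cr . \tag{4.11}$$

Next, take $\chi_i'\in C_0^\infty(B(x_i,2s))$ equal to 1 on $B(x_i,s)$, and put

$$\zeta_i=\chi_i'\,(g_i\nabla w-w\nabla g_i).$$

Since $M$ is symmetric and $M:D^2g_i=0$ in $B_i$, we have

$$\chi_iM:\nabla\zeta_i=\chi_ig_i\,M:D^2w .$$

No second derivatives occur in $\operatorname{curl}\zeta_i$. Hence, by (4.10),

$$|\zeta_i|_2+|\operatorname{curl}\zeta_i|_2\leqslant C_r\|w\|_{H^1(\Pi)} .$$

Equation (4.5) gives $M:D^2u=\theta M:A-M:D^2v$. Therefore

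$$\begin{aligned}\int M:D^2u={}&-\int M:D^2v+\int M:(\theta-\tilde\theta)A\\&+\int\tilde\theta\,M:(A+D^2w)-\sum_i\int\chi_iM:\nabla\zeta_i .\end{aligned}$$

The first term is at most $Cr[M]$ in absolute value, by Lemma 4.3. So is the second, by (4.4) and (4.11). The third is bounded by the additional term, because $\|\tilde\theta\|_{H^1(\Pi)}\leqslant C_r$ by (4.10).

For the last sum, apply (4.3) to the moment fields $\chi_iM$, which satisfy $[\chi_iM]\leqslant C_r[M]$ by (4.4). The number of indices depends only on $r$ and $\Omega$. So this sum is bounded by $C_r\|w\|_{H^1(\Pi)}[M]$. ∎

*Proof of (c).* Suppose that $N(x_0)$ contains no nonzero positive semidefinite matrix. By the separation theorem, $E(x_0)=N(x_0)^\perp$ meets the open cone of positive definite matrices. So there is a smooth $f\in S$ with $D^2f(x_0)>0$.

Extend $f$ smoothly to the plane. Choose $\chi\in C_0^\infty(B_0)$, equal to 1 on a neighbourhood $U$ of $x_0$, such that $D^2f>0$ on $\operatorname{supp}\chi$. Choose a smooth $A>0$ on $\Pi$ equal to $D^2f$ on $\operatorname{supp}\chi$. Let $u\in C_0^\infty(U)$.

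Write $S=\text{s-}\underline{\mathrm{Lim}}\,Z(a_n)$, and take $f_n\in Z(a_n)$ with $f_n\to f$. Extend $f_n-f$ to functions $w_n$ tending to zero in $H^1(\Pi)$. For $M=ma_n$ we have

$$\chi M:(A+D^2w_n)=\chi m\,a_n:D^2f_n=0,\qquad\int M:D^2u=\int\chi M:D^2u .$$

Apply Proposition 4.1 to $\chi M$, and use (4.2) and (4.4). This gives

$$\limsup_{n\to\infty}d(u,Z(a_n))\leqslant Cr\qquad\text{for every } r\in(0,1].$$

Hence $C_0^\infty(U)$, restricted to $\Omega$, is contained in $S$. Thus $E(x_0)=\mathbb S$, that is, $N(x_0)=\{0\}$. ∎
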